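\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb}

\newcommand\R{\ensuremath{\mathbb{R}}}
\newcommand\La{\Lambda}
\newcommand\eps{\varepsilon}
\newcommand\bx{\mathbf{x}}
\newcommand\bu{\mathbf{u}}
\newcommand\be{\mathbf{e}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title[Competitive Liquidation in Limit Order Books]{Competitive Liquidation in Limit Order Books: A Folk Theorem in the Continuous Selling Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a game in which any number of risk-neutral sellers liquidate finite positions through one limit order book, on an infinite horizon with discounting. The lowest offer is filled at a price-dependent intensity, orders are public, and a seller may give up her place in the queue. We assume that the mean time to a fill is strictly convex in the spread, and that the elasticity of the fill intensity is nondecreasing and eventually above one. For every lot size, we show that each seller's worst subgame perfect payoff equals her security level, which solves a scalar recursion. When the elasticity is strictly increasing, as in exponential books, we find the limit of the entire set of equilibrium payoffs as the lot size vanishes. It is an explicit convex body, consisting of all feasible and individually rational payoffs. In particular, any fixed number of competitors can asymptotically earn the revenue of a single owner, although the game ends after finitely many trades. For power-law books the limit is a single point.
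\end{abstract}

\maketitle

\section{Introduction}
A seller who uses limit orders trades off price against waiting time. Bayraktar and Ludkovski \cite{BL} model this by letting an order at spread $s$ above the bid be filled with intensity $\La(s)$. They show that as the lot size shrinks, the seller's value converges to that of a deterministic continuous selling problem. Their seller is alone in the book. When several investors sell the same asset, price priority lets each of them take the next buyer from the others by an arbitrarily small price cut. In this paper we determine what the continuous selling limit becomes under such competition.

The one-seller problem is closely related to the pricing model of \cite{GvR}, and was extended to risk aversion in \cite{GL}. The closest work on competition is by Dudey \cite{Dudey} and Mart\'inez-de-Alb\'eniz and Talluri \cite{MT}. They consider sellers of identical goods with finite stocks, and describe an equilibrium in which the seller with the lowest reservation value trades at a rival's reservation value. Ro\c{s}u \cite{Rosu} studies a book in which each trader has one unit. For differentiated goods, Markov equilibria are studied in \cite{BHOW,LS}, and approximate equilibria are built from a deterministic game in \cite{GH}. These papers concern particular equilibria. To our knowledge, neither the set of all equilibria nor its limit has been identified in such a model.

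We identify this limit for any number of sellers, in the discounted infinite-horizon setting that \cite{BL} uses for general books. Every seller can guarantee herself a certain payoff, her \emph{security level}. For books that satisfy \eqref{eq:A} below and have strictly increasing elasticity, we prove that this is asymptotically the only constraint that competition imposes. Every feasible payoff vector above the security levels is a limit of payoffs of exact subgame perfect equilibria. Thus there is no single fluid value, and undercutting need not reduce total revenue at all. Power-law books, whose elasticity is constant, behave differently: all their equilibria have the same limit.

Statements of this kind are known as folk theorems. The one in \cite{Dutta} requires patient players, and long-run opportunities that do not depend on the state. The one in \cite{PW} requires the state to change rarely. Here the discount rate is fixed, every stage changes the state irreversibly, and a seller who has sold out cannot be punished. We borrow two ideas from repeated games. The first is to answer any deviation with the deviator's worst equilibrium \cite{Abreu}; see \cite{Lambson} for punishments at the security level in repeated price competition. The second is to support cooperation in a finite game by a final phase that has several equilibria \cite{BK}.

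We now describe the game. There are $K\ge2$ sellers, a discount rate $r>0$ and a lot size $\Delta>0$. Seller $i$ holds $x_i=n_i\Delta$ shares, and is \emph{active} if $n_i>0$. Inventories are common knowledge. We write $N=\sum_i n_i$ and $z=\sum_i x_i$, and $\be_i$ denotes the $i$-th unit vector.

At time zero and after each trade, the active sellers simultaneously post orders for one lot. An order consists of a spread in $[0,\infty)$ and a mark, \emph{front} or \emph{back}. If $s$ is the lowest spread, the next trade occurs after an exponential time with rate $\La(s)/\Delta$. It fills a front order at $s$ if there is one, and a back order at $s$ otherwise. Remaining ties are settled by a fair lottery. All orders, and the identity of the seller served, are then observed. That seller earns $\Delta s$, and each seller maximizes her expected discounted earnings. As in \cite{BL}, the bid price itself is left out of the objective.

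Throughout, $\La:(0,\infty)\to(0,\infty)$ is $C^2$, its elasticity is $\alpha(s):=-s\La'(s)/\La(s)$, and
\begin{equation}\label{eq:A}
\La'<0,\qquad \La\La''<2(\La')^2,\qquad \alpha\text{ is nondecreasing},\qquad \lim_{s\to\infty}\alpha(s)>1 .
\end{equation}
The first two conditions are those of \cite[Theorem 5.1]{BL}. They say that $f:=1/\La$ has $f'>0$ and $f''>0$. We put $f(0):=f(0+)\ge0$, and note that $f(s)/s\to\infty$ as $s\to\infty$. The elasticity is constant for the power law $\lambda s^{-\alpha}$, $\alpha>1$. Condition \eqref{eq:A} holds with strictly increasing elasticity for every log-concave book with $\La'<0$, such as $\lambda e^{-\kappa s}$. The same is true of the shifted power law $\lambda(s+s_0)^{-a}$ with $s_0>0$ and $a>1$.

The expected discount factor for one trade at spread $s$ is
\[
\beta(s):=\frac{1}{1+r\Delta f(s)} .
\]
The model is therefore a game with $N$ stages, in which each stage multiplies current and future earnings by $\beta(s)$. By an \emph{equilibrium} we mean a subgame perfect equilibrium in pure strategies. The set of equilibrium payoff vectors from $\bx=(x_1,\dots,x_K)$ is denoted by $E^\Delta(\bx)$.

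\begin{rem}\label{rem:back}
A back order is an order that gives up time priority. It plays the role of a quote just above $s$, a standard device in first-price games \cite{PST}. We apply no refinement beyond subgame perfection. In particular, a seller who expects not to be served may rest an order at a spread at which she would prefer not to trade. Such orders can be weakly dominated (see \cite{Kartik} for the static case), and our construction uses them. Our equilibria therefore need not have the form described in \cite{Dudey,MT}.
\end{rem}

Section \ref{sec:discrete} finds the worst equilibrium of each seller for a fixed lot size. Section \ref{sec:fluid} states the main result, Theorem \ref{thm:main}, and proves the outer bound on the limit set. Section \ref{sec:construct} constructs equilibria that fill this set. Section \ref{sec:discussion} gives consequences and examples.

\section{Equilibria for a Fixed Lot Size}\label{sec:discrete}

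\subsection{A Single Seller}
For $c>0$ let
\[
g(c):=\max_{s\ge0}\{s-rcf(s)\},\qquad \bar v:=\sup_{s>0}\frac{s}{rf(s)}\in(0,\infty].
\]
The function $g$ is convex and nonincreasing, it is positive exactly on $(0,\bar v)$, and $g(0+)=\infty$. On $(0,\bar v)$ the maximizer $S=S(c)$ is positive, $C^1$ and strictly decreasing, with $S(0+)=\infty$. It satisfies
\begin{equation}\label{eq:g}
rcf'(S)=1,\qquad g(c)=S\Bigl(1-\frac1{\alpha(S)}\Bigr),\qquad g'(c)=-rf(S).
\end{equation}
In particular $\alpha(S)>1$.

A seller who is alone with $N$ lots has value
\[
V_N=\max_{s\ge0}\beta(s)(\Delta s+V_{N-1}),\qquad V_0=0 .
\]
Clearing the denominator gives
\begin{equation}\label{eq:euler}
V_N-V_{N-1}=\Delta g(V_N).
\end{equation}
By induction $V_{N-1}<V_N<\bar v$. The optimal spread is $s_N=S(V_N)$, which decreases in $N$.

\begin{lemma}\label{lem:mono}
Let $N\ge1$.
\begin{enumerate}
\item[(a)] If $0\le A\le V_{N-1}$, then $s\mapsto\beta(s)(\Delta s+A)$ is increasing on $[0,s_N]$.
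\item[(b)] $\beta(s_N)s_N\le s_{N+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $\beta(s)(\Delta s+A)$ has the sign of
\begin{equation}\label{eq:chi}
\chi(s,A):=1+r\Delta f(s)-rf'(s)(\Delta s+A).
\end{equation}
This function is strictly decreasing in $s>0$ and in $A\ge0$, and $\chi(s_N,V_{N-1})=0$. This proves (a).

For (b), put $t=\beta(s_N)<1$, $s=ts_N$ and $a=\alpha(s)$. If $a\le1$, then $s<s_{N+1}$ because $\alpha(s_{N+1})>1$. Suppose $a>1$. Since $\alpha=sf'/f$ is nondecreasing, we have $f(s)\le t^af(s_N)$ and $f'(s)\le t^{a-1}f'(s_N)$. Also $r\Delta f(s_N)=1/t-1$ and $rV_Nf'(s_N)=1$. Hence
\[
1-\chi(s,V_N)=(a-1)r\Delta f(s)+\frac{f'(s)}{f'(s_N)}\le at^{a-1}-(a-1)t^a\le1 .
\]
So $\chi(s,V_N)\ge0$, which means that $s\le s_{N+1}$.
\end{proof}

\subsection{Security Levels}
Consider a seller who holds $k$ of the $N$ remaining lots. Set $M_N(0):=0$ and $M_N(N):=V_N$. For $0<k<N$ define
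\begin{equation}\label{eq:M}
p_N(k):=\frac{M_{N-1}(k)-M_{N-1}(k-1)}{\Delta},\qquad M_N(k):=\beta(p_N(k))\,M_{N-1}(k).
\end{equation}
If her continuation values are given by $M_{N-1}$, then at the spread $p_N(k)$ she does not care who is served. We also put $p_N(N):=s_N$, so that
\begin{equation}\label{eq:M2}
M_N(k)=\beta(p_N(k))\bigl(\Delta p_N(k)+M_{N-1}(k-1)\bigr),\qquad 1\le k\le N .
\end{equation}

\begin{lemma}\label{lem:interlace}
For all $N\ge1$ we have $0<p_N(1)\le\dots\le p_N(N)=s_N$, and
\begin{equation}\label{eq:interlace}
p_{N+1}(k)\le\beta(p_N(k))\,p_N(k)\le p_{N+1}(k+1),\qquad 1\le k\le N .
\end{equation}
\end{lemma}

\begin{proof}
The ordering is trivial for $N=1$. Assume it for $N$. Then $0\le M_{N-1}(\cdot)\le V_{N-1}$. Write $p=p_N(k)$. By \eqref{eq:M} and the ordering,
\[
M_N(k-1)\ge\beta(p)M_{N-1}(k-1),
\]
with equality if $k=1$. Subtracting this from \eqref{eq:M2} gives the first inequality in \eqref{eq:interlace}, and shows that $p_{N+1}(1)>0$. If $k<N$, then \eqref{eq:M2} and Lemma \ref{lem:mono}(a) give
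\[
M_N(k+1)\ge\beta(p)\bigl(\Delta p+M_{N-1}(k)\bigr)=\Delta\beta(p)p+M_N(k),
\]
which is the second inequality. For $k=N$ the second inequality is Lemma \ref{lem:mono}(b). Finally, \eqref{eq:interlace} implies the ordering for $N+1$.
\end{proof}

Thus $M_N$ is increasing and convex in $k$, and $M_N(k)\le kV_N/N$. By Lemma \ref{lem:mono}(a), for $0<k<N$ we can also write
\begin{equation}\label{eq:scheme}
\begin{split}
M_N(k)&=G\bigl(M_{N-1}(k-1),M_{N-1}(k)\bigr),\\
G(A,B)&:=\max_{s\ge0}\beta(s)\min\{\Delta s+A,B\}.
\end{split}
\end{equation}
In the descriptions of play below, $N$ and $n_i$ always refer to the current state.

\begin{thm}\label{thm:penal}
Assume \eqref{eq:A}. Fix any lot size and any initial inventories.
\begin{enumerate}
\item[(a)] Seller $i$ can guarantee herself $M_N(n_i)$, whatever the others do.
\item[(b)] For each active seller $i$ there is an equilibrium in which she gets exactly $M_N(n_i)$. In it, the rivals whose inventories do not exceed hers sell out first, in any prescribed order, and then she sells out. All these trades take place at the spread $p_N(n_i)$.
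\item[(c)] There is an equilibrium in which the sellers sell out in any prescribed order of nondecreasing inventory, each seller $j$ trading at $p_N(n_j)$.
\end{enumerate}
\end{thm}

We call an equilibrium as in (b) a \emph{punishment} of seller $i$. If $i$ is inactive, any equilibrium counts as her punishment.

\begin{proof}
(a) Let her always post the spread $p=p_N(n_i)$, and argue by induction on $N$. If she is served, she gets at least $M_N(n_i)$ by \eqref{eq:M2}. If a rival is served, the spread is some $s\le p$, and she gets at least $\beta(s)M_{N-1}(n_i)\ge M_N(n_i)$.

(b) We use induction on $N$, and add the following claim to the statement:
\begin{equation}\label{eq:extra}
\text{each rival $l$ with $n_l\le n_i$ gets at least }\Delta n_l\,\beta(p_N(n_i))\,p_N(n_i).
\end{equation}
If only one seller is active there is nothing to prove. So suppose that at least two are active, and that punishments exist in all states with $N-1$ lots.

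We first show how to enforce one trade. Let $j$ be active, let $s\le s_N$, and take an equilibrium from $\bx-\Delta\be_j$ with payoffs $(y_l)$. Prescribe a front order at $s$ for $j$ and back orders at $s$ for the other active sellers, followed by that equilibrium. If exactly one seller deviates, continue with her punishment. If several deviate, continue with any equilibrium.

A lone deviator $l$ faces at least one order at $s$. If she is served, her spread is at most $s$, so by Lemma \ref{lem:mono}(a) she gets at most $\beta(s)(\Delta s+M_{N-1}(n_l-1))$. If she is not served, she gets $\beta(s)M_{N-1}(n_l)$. By (a) we have $y_j\ge M_{N-1}(n_j-1)$, and $y_l\ge M_{N-1}(n_l)$ for $l\ne j$. The prescription is therefore an equilibrium provided that
\begin{align}
\Delta s+y_j&\ge M_{N-1}(n_j),\label{eq:ic1}\\
y_l&\ge\Delta s+M_{N-1}(n_l-1)\quad\text{for all active }l\ne j.\label{eq:ic2}
\end{align}
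By the same lower bounds, \eqref{eq:ic1} is automatic if $s\ge p_N(n_j)$, and \eqref{eq:ic2} is automatic if $s\le p_N(n_l)$.

Now put $k=n_i$ and $s=p_N(k)$, and continue with a punishment of $i$. By Lemma \ref{lem:interlace}, \eqref{eq:ic2} holds for every $l$ with $n_l\ge k$. If all active rivals hold more than $k$ lots, take $j=i$. Then \eqref{eq:ic1} holds too.

Otherwise let $j$ be the next rival in the prescribed order, so that $n_j\le k$. By \eqref{eq:extra} for $N-1$ and the first inequality in \eqref{eq:interlace}, every rival with at most $k$ lots gets at least $\Delta s$ for each lot she holds after this trade. On the other hand,
\[
M_{N-1}(h)=\Delta\sum_{h'=1}^h p_N(h')\le\Delta hs,\qquad 0\le h\le k .
\]
This gives \eqref{eq:ic1}, the remaining cases of \eqref{eq:ic2}, and \eqref{eq:extra} for $N$. In both cases seller $i$ gets $M_N(k)$, by \eqref{eq:M2} or \eqref{eq:M}.

(c) Use the same enforcement with a smallest active seller $j$ and $s=p_N(n_j)$. Both \eqref{eq:ic1} and \eqref{eq:ic2} are automatic, and the claim follows by induction on $N$.
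\end{proof}

A \emph{schedule} specifies the seller and the spread of every trade. Theorem \ref{thm:penal} tells us exactly which schedules can occur.

\begin{cor}
A schedule with positive spreads is the outcome of an equilibrium if and only if, before each trade, the remaining payoff of every active seller $l$ is at least
\begin{equation}\label{eq:allpaths}
\max_{0\le s'\le s\vee p_N(n_l)}\beta(s')\bigl(\Delta s'+M_{N-1}(n_l-1)\bigr),
\end{equation}
where $s$ is the spread of that trade.
\end{cor}

\begin{proof}
The maximum over $s'\le p_N(n_l)$ is $M_N(n_l)$, which she can guarantee. She can also be served at any $s'<s$ and then guarantee $M_{N-1}(n_l-1)$. This proves necessity.

For sufficiency, let the scheduled seller $j$ post a front order at $s$, let the others post back orders at $s\vee p_N(n_j)$, and punish deviations. A deviator who is served gets at most \eqref{eq:allpaths}. If $j$ deviates and is not served, she gets at most $M_N(n_j)$. If $l\ne j$ deviates and is not served, the trade is unchanged and her continuation payoff does not increase.
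\end{proof}

\section{Continuous Selling Limit}\label{sec:fluid}
We write $V^\Delta(N\Delta)=V_N$ and $M^\Delta(k\Delta,N\Delta)=M_N(k)$. The limit set is described by three explicit functions.

The first is the fluid value $v$ of a single seller, studied in \cite{BL}. This value and the corresponding spread $\sigma$ are given by
\[
\int_0^{v(z)}\frac{dc}{g(c)}=z,\qquad \sigma(z):=S(v(z)).
\]
The integral diverges at $\bar v$, since $g$ is nonincreasing, locally Lipschitz, and vanishes at $\bar v$ if $\bar v<\infty$. So $v$ is an increasing bijection from $[0,\infty)$ to $[0,\bar v)$, and $v'=g(v)$.

The second function will be the limit of the security levels. Let
\[
Q(s):=\int_s^\infty\frac{\La(t)}{rt}\,dt,\qquad H:=Q^{-1}.
\]
Both are decreasing bijections of $(0,\infty)$, and $H'=-rHf(H)$. For $a>0$ put
\[
w(a):=a-Q(\sigma(a)),\qquad \xi(a):=a-\frac{v(a)}{\sigma(a)},
\]
and extend these continuously by $w(0)=\xi(0)=0$. For $0\le x\le z$ with $z>0$, define
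\begin{equation}\label{eq:m}
m(x,z):=\max_{0\le a\le z}\ \bigl(x-\xi(a)\bigr)\,H\bigl(z-w(a)\bigr),
\end{equation}
and let $m(0,0):=0$.

The third function describes what is feasible. Let $\Phi_h(c):=v(h+v^{-1}(c))$ for $0\le c<\bar v$, and $\Phi_h(c):=c$ for $c\ge\bar v$. This is the flow of $\dot c=g^+(c)$, so it is nondecreasing and $1$-Lipschitz in $c$. For $\gamma>0$ put $\Psi^\gamma_h(c):=\gamma\,\Phi_h(c/\gamma)$. Given weights $\omega\in(0,\infty)^K$, label the sellers so that $\omega_1\ge\dots\ge\omega_K$, and set
\begin{equation}\label{eq:Omega}
\Omega(\omega,\bx):=\Psi^{\omega_1}_{x_1}\circ\dots\circ\Psi^{\omega_K}_{x_K}(0).
\end{equation}
Maps with equal weights commute, so the labeling of ties does not matter. Finally, let
\begin{align*}
\cF(\bx)&:=\{\bu\in\R^K:\ \omega\cdot\bu\le\Omega(\omega,\bx)\text{ for all }\omega\in(0,\infty)^K\},\\
\cE(\bx)&:=\{\bu\in\cF(\bx):\ u_i\ge m(x_i,z)\text{ for all }i\}.
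\end{align*}
Equal weights give $\sum_iu_i\le v(z)$ on $\cF(\bx)$. Hence $\cE(\bx)$ is compact and convex.

\begin{thm}\label{thm:main}
Assume \eqref{eq:A}, and suppose that $\alpha$ is either strictly increasing or constant. Let $K\ge2$, let $\bx\in(0,\infty)^K$, and let $\bx^\Delta\in(\Delta\mathbb N)^K$ converge to $\bx$ as $\Delta\to0$. Then
\[
E^\Delta(\bx^\Delta)\longrightarrow\cE(\bx)\quad\text{in the Hausdorff metric.}
\]
The set of Nash equilibrium payoffs in behavior strategies has the same limit. The set $\cE(\bx)$ contains $\bx\,v(z)/z$. It has nonempty interior if $\alpha$ is strictly increasing, and reduces to this point if $\alpha$ is constant.
\end{thm}

\begin{rem}
A spread that starts at $H(z)$ and grows at rate $r$ sells exactly $z$ shares. Formula \eqref{eq:m} corresponds to letting the spread grow at rate $r$ until $a$ shares are left, and then selling these as a single seller. This is the price path of a dominant firm facing a competitive fringe in the theory of exhaustible resources \cite{Salant,Gilbert}. The special role of power laws reflects Stiglitz's observation \cite{Stiglitz} that monopoly and competitive extraction coincide under constant elasticity.
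\end{rem}

The hypotheses of Theorem \ref{thm:main} are in force from now on. We begin with the single seller. For all $s,c\ge0$,
\begin{equation}\label{eq:onestep}
\beta(s)(\Delta s+c)\le\Phi_\Delta(c).
\end{equation}
Indeed, if the left side $F$ exceeds $c$, then $0<F-c=\Delta(s-rFf(s))\le\Delta g(F)$. So $F<\bar v$ and $\int_c^F dt/g(t)\le\Delta$. It follows that $V^\Delta\le v$.

By \eqref{eq:euler} we then have $V^\Delta(z)\ge zg(v(z))$. Thus, for $z\in[\eps,Z]$, the values $V^\Delta(z)$ stay in a compact subset of $(0,\bar v)$. There \eqref{eq:euler} shows that $v^{-1}(V^\Delta)$ has increments $\Delta(1+o(1))$. Letting $\Delta\to0$ and then $\eps\to0$, we recover the locally uniform convergence $V^\Delta\to v$ of \cite{BL}.

\begin{prop}\label{prop:m}
The function $m$ is convex in $x$ and is $C^1$ on $\{0\le x\le z,\ z>0\}$. It satisfies
\begin{gather}
m_z+rf(m_x)\,m=0,\qquad m(0,z)=0,\qquad m(z,z)=v(z),\label{eq:pde}\\
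H(z)=m_x(0,z)\le m_x(x,z)\le m_x(z,z)=\sigma(z).\label{eq:slopes}
\end{gather}
If $\alpha$ is constant, then $m(x,z)=xv(z)/z$. If $\alpha$ is strictly increasing, then
\begin{equation}\label{eq:strict}
H(z)\le\frac{m(x,z)}{x}<\frac{v(z)}{z}<\sigma(z),\qquad 0<x<z.
\end{equation}
Moreover, $M^\Delta\to m$ uniformly on bounded sets. If $(k\Delta,N\Delta)\to(x,z)$ with $0<x<z$, then $p_N(k)\to m_x(x,z)$.
\end{prop}

\begin{proof}
Write $\rho(a)=\alpha(\sigma(a))>1$. By \eqref{eq:g},
\[
v=\frac{\sigma}{r\rho f(\sigma)},\qquad v'=\sigma\Bigl(1-\frac1\rho\Bigr),\qquad v''=-rf(\sigma)v' .
\]
The last two identities give $\sigma'/\sigma+\rho'/(\rho(\rho-1))=-rf(\sigma)$. Therefore
\begin{equation}\label{eq:wxi}
w'=\frac{-\rho'}{rf(\sigma)\rho(\rho-1)}\ge0,\qquad \xi'=\frac{w'}{\rho}.
\end{equation}
If $\alpha$ is constant, then $w=\xi=0$. Hence $H(z)=\sigma(z)=v(z)/z$ and $m=xH(z)$, so \eqref{eq:pde} and \eqref{eq:slopes} hold.

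Let $\alpha$ be strictly increasing. Then so is $w$. Fix $z$, put $\pi(a)=H(z-w(a))$, and let $\ell(a)=(x-\xi(a))\pi(a)$. The function $\pi$ increases strictly from $H(z)$ to $\sigma(z)$ on $[0,z]$. In particular $\pi(a)<\sigma(a)$ for $0<a<z$. Using $\pi'=r\pi f(\pi)w'$ and \eqref{eq:wxi}, we find
\[
\ell'=r\pi f(\pi)\,w'\,(x-Y),\qquad\text{where } Y:=\xi+\frac1{r\rho f(\pi)},
\]
and
\[
Y'=\frac{w'}{\rho}\Bigl[(\rho-1)\frac{f(\sigma)}{f(\pi)}-\bigl(\alpha(\pi)-1\bigr)\Bigr].
\]
The bracket is positive for $0<a<z$. So $Y$ is positive and strictly increasing on $(0,z]$, and $Y(z)=z$. Consequently $\ell$ has a unique maximizer $a(x,z)$, which is continuous in $(x,z)$. It equals $0$ if $x=0$, and it equals $z$ exactly when $x=z$. This gives the boundary values in \eqref{eq:pde}.

For $0<x<z$ the envelope theorem gives $m_x=\pi(a(x,z))$ and $m_z=-rf(m_x)m$. These expressions extend continuously to $x=0$ and $x=z$, which proves \eqref{eq:pde} and \eqref{eq:slopes}. As a maximum of affine functions, $m$ is convex in $x$. It is not affine, because $H(z)<\sigma(z)$. This proves \eqref{eq:strict}.

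For the convergence we view \eqref{eq:scheme} as a monotone scheme for \eqref{eq:pde}, as in \cite{BL,BS}. Uniformly for $\eps\le z\le Z$ and $\Delta\le x\le z-\Delta$,
\begin{multline*}
G\bigl(m(x-\Delta,z-\Delta),m(x,z-\Delta)\bigr)\\
=m+\Delta\Bigl[\max_{0\le s\le m_x}\{s-rf(s)m\}-m_x-m_z\Bigr]+o(\Delta),
\end{multline*}
where the right side is evaluated at $(x,z)$. Since $m\le v(z)$, the function $s-rf(s)m$ increases on $[0,\sigma(z)]$. By \eqref{eq:slopes} the maximum is at $s=m_x$, and by \eqref{eq:pde} the bracket vanishes.

Let $d(z)$ be the largest value of $|M^\Delta-m|$ over the grid points at level $z$. The map $G$ is nonexpansive in the maximum norm, so
\[
d(z)\le\max\{d(z-\Delta)+o(\Delta),\ v(z)-V^\Delta(z)\},\qquad \eps<z\le Z .
\]
Also $d(z)\le v(\eps)$ for $z\le\eps$. Iterating, and letting $\Delta\to0$ and then $\eps\to0$, proves uniform convergence. The slopes converge because $M^\Delta$ is convex in $x$ and $m$ is $C^1$.
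\end{proof}

\begin{prop}\label{prop:feasible}
For every lot size and every state $\bx$, the payoff vector of any strategy profile lies in $\cF(\bx)$.
\end{prop}

\begin{proof}
We claim that
\begin{equation}\label{eq:commute}
\Psi^{\gamma'}_{h'}\circ\Psi^{\gamma}_{h}\le\Psi^{\gamma}_{h}\circ\Psi^{\gamma'}_{h'}\qquad\text{whenever }\gamma\ge\gamma'>0 .
\end{equation}
Both sides fix every $c\ge\gamma\bar v$. On $(0,\gamma\bar v)$ use the coordinate $y=v^{-1}(c/\gamma)$. In this coordinate $\Psi^\gamma_h$ is translation by $h$, and $\Psi^{\gamma'}$ is the flow of
\[
\dot y=\frac{\gamma' g^+(c/\gamma')}{\gamma\, g(c/\gamma)} .
\]
By \eqref{eq:g}, $-cg'(c)/g(c)=1/(\alpha(S(c))-1)$ is nondecreasing in $c$. Hence the vector field is nonincreasing in $y$, and its flow is $1$-Lipschitz. This proves \eqref{eq:commute} for $c>0$, and the case $c=0$ follows by continuity.

Now use induction on $N$. If seller $j$ is served at spread $s$, the weighted payoff is at most
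\[
\beta(s)\bigl(\omega_j\Delta s+\Omega(\omega,\bx-\Delta\be_j)\bigr)\le\Psi^{\omega_j}_\Delta\bigl(\Omega(\omega,\bx-\Delta\be_j)\bigr)\le\Omega(\omega,\bx).
\]
The first inequality is \eqref{eq:onestep}. The second follows by using \eqref{eq:commute} to move $\Psi^{\omega_j}_\Delta$ to its place in \eqref{eq:Omega}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, first part]
Nash equilibrium payoffs are uniformly bounded. By Theorem \ref{thm:penal}(a), Propositions \ref{prop:m} and \ref{prop:feasible}, and the continuity of $\Omega$ in $\bx$, all their limit points lie in $\cE(\bx)$.

Consider the schedules with spreads $s_N,\dots,s_1$. The average of their payoffs over all orderings of the lots is $\bx^\Delta V_N/(N\Delta)$. By Proposition \ref{prop:feasible}, the limit $\bx v(z)/z$ lies in $\cF(\bx)$. By Proposition \ref{prop:m} it lies in $\cE(\bx)$.

If $\alpha$ is constant, then $\sum_i m(x_i,z)=v(z)$, so $\cE(\bx)$ is this single point. Equilibria exist by Theorem \ref{thm:penal}, and the theorem follows in this case.

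If $\alpha$ is strictly increasing, then $x_iv(z)/z>m(x_i,z)$ for all $i$. Since $\cF(\bx)$ is closed under decreasing coordinates, $\cE(\bx)$ has nonempty interior. By convexity, the points $\bu\in\cE(\bx)$ with
\begin{equation}\label{eq:SIR}
u_i>m(x_i,z)\quad\text{for all }i
\end{equation}
are dense in $\cE(\bx)$. By compactness, it remains to prove that $\operatorname{dist}(\bu,E^\Delta(\bx^\Delta))\to0$ for each such point. This is done in the next section.
\end{proof}

\section{Order Books with Increasing Elasticity}\label{sec:construct}
In this section $\alpha$ is strictly increasing. Suppose that at least two sellers are active and that deviations are punished. A deviation by seller $i$ then yields at most
\begin{equation}\label{eq:dev}
V^\Delta(\Delta)+M^\Delta(x_i,z-\Delta)=m(x_i,z)+o(1),
\end{equation}
uniformly on bounded sets. So she obeys any prescription that keeps her remaining payoff above $m$ by a fixed margin.

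Three things have to be arranged. The margin must persist as inventories change. It must still be present when the final phase begins. And we need a separate argument for a seller who is about to leave early, since her margin tends to zero. We start with the final phase.

\subsection{The Final Phase}
\begin{lemma}\label{lem:reward}
Let $K\ge2$ and $\bx^\Delta\to\bx\in(0,\infty)^K$. There is $\delta>0$ such that, for all small $\Delta$ and each $i$, some equilibrium from $\bx^\Delta$ gives seller $i$ at least $m(x_i,z)+\delta$.
\end{lemma}

\begin{proof}
There are finitely many orderings of the inventories, so we may assume that the ordering does not depend on $\Delta$. Let $l$ be the last seller in nondecreasing order of inventory, and put $k=n_l$. All spreads used below are at most $s_k$, which stays bounded. The limits therefore follow from Proposition \ref{prop:m} and dominated convergence.

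For $i\ne l$, use the punishment of $l$ in which $i$ is the last rival to sell. By \eqref{eq:M}, the trade made when $k+h$ lots remain has expected discount factor $M_N(k)/M_{k+h-1}(k)$. So seller $i$ gets
\[
M_N(k)\sum_{h=1}^{n_i}\frac{\Delta\,p_{k+h}(k)}{M_{k+h-1}(k)}\ \longrightarrow\ m(x_l,z)\int_0^{x_i}\frac{m_x}{m}(x_l,x_l+t)\,dt .
\]
By convexity the integrand is at least $1/x_l$. By \eqref{eq:slopes} and \eqref{eq:strict} it is strictly larger at $t=0$. Hence the limit exceeds $x_i\,m(x_l,z)/x_l\ge m(x_i,z)$.

For $i=l$, use Theorem \ref{thm:penal}(c), and let $j$ be the seller just before $l$. Seller $l$ gets $V_k$ times the discount factors of all her rivals' trades. By \eqref{eq:M}, $M_N(k)$ is the same product with the weakly larger spreads $p_{k+h}(k)$. The ratio of her payoff to $M_N(k)$ is therefore at least
\[
\prod_{h=1}^{n_j}\frac{\beta(p_{k+h}(h))}{\beta(p_{k+h}(k))}\longrightarrow
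\exp\Bigl(r\int_0^{x_j}\bigl[f(m_x(x_l,x_l+t))-f(m_x(t,x_l+t))\bigr]dt\Bigr).
\]
The integrand is nonnegative, and at $t=0$ it equals $f(\sigma(x_l))-f(H(x_l))>0$. So the limit exceeds one.
\end{proof}

\subsection{Efficient Fluid Paths}
We index the fluid motion by the total quantity $q\in[0,z)$ already sold. A \emph{fluid path} consists of a piecewise continuous spread $s(q)>0$ and piecewise constant shares $\vartheta_i(q)\ge0$, both with finitely many pieces, such that $\sum_i\vartheta_i=1$ and $\int_0^z\vartheta_i=x_i$. The discount factor, the inventories and the remaining payoffs are
\[
D(q)=\exp\Bigl(-r\int_0^qf(s)\Bigr),\qquad x_i(q)=\int_q^z\vartheta_i,\qquad u_i(q)=\frac1{D(q)}\int_q^z\vartheta_iDs .
\]

\begin{lemma}\label{lem:path}
Let $\bu\in\cF(\bx)$ have positive coordinates, and suppose that $t\bu\notin\cF(\bx)$ for all $t>1$. Then there is a fluid path with $u_i(0)=u_i$ for all $i$, and with the following properties.
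\begin{enumerate}
\item[(a)] $s(q)\ge\sigma(z-q)$.
\item[(b)] The sellers are divided into groups that trade one after another. Each seller first waits $(\vartheta_i=0)$, and then sells $(\vartheta_i>0)$ until her group is finished. While she sells, $rf'(s(q))\,u_i(q)\le\vartheta_i(q)$.
\item[(c)] Once all members of the last group have started, $u_i(q)=x_i(q)\,v(z-q)/(z-q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Weights.} Since $0\le\Psi^\gamma_h(c)-c\le\gamma v(h)$, the function $\Omega$ extends continuously to nonnegative weights, with $\Psi^0_h$ the identity. The minimum of $\Omega(\omega,\bx)/(\omega\cdot\bu)$ over the closed simplex equals one. So there is a nonzero $\omega\ge0$ with $\omega\cdot\bu=\Omega(\omega,\bx)$.

All these weights are positive. Otherwise, raise the zero weights to $\eps$. This increases $\omega\cdot\bu$ by a positive multiple of $\eps$. In \eqref{eq:Omega}, it changes the argument of the innermost map with a positive original weight from $0$ to $O(\eps)$. But for $h>0$,
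\begin{equation}\label{eq:Phiprime}
\Phi_h'(c)=g(\Phi_h(c))/g(c),\qquad 0<c<\bar v,
\end{equation}
and this tends to $0$ as $c\to0$. So $\Omega$ increases by only $o(\eps)$, which contradicts $\bu\in\cF(\bx)$.

Label the sellers by nonincreasing weight, breaking ties by nonincreasing $u_j/x_j$. Put $X_j=x_1+\dots+x_j$ and $U_j=u_1+\dots+u_j$, with $X_0=U_0=0$.

\emph{Spreads.} Set $c(z)=0$. Going backwards, define on the interval from $X_{j-1}$ to $X_j$
\[
c(q)=\Psi^{\omega_j}_{X_j-q}\bigl(c(X_j)\bigr),\qquad s(q)=S\bigl(c(q)/\omega_j\bigr).
\]
Then $c(0)=\Omega(\omega,\bx)$. The weights are nonincreasing, so backward induction gives $0<c(q)\le\omega_jv(z-q)$ for $q<z$, with equality on the right if $\omega_j=\omega_K$. Hence $s$ is well defined and (a) holds. On the $j$-th interval, \eqref{eq:g} shows that
\begin{equation}\label{eq:cD}
rf'(s)\,c=\omega_j,\qquad (Dc)'=-\omega_jDs,\qquad D\,g(c/\omega_j)\text{ is constant}.
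\end{equation}
Let $\Pi(q)=\int_0^qDs$ and $R_j=\Pi(X_j)-\Pi(X_{j-1})$. Then $\Omega(\omega,\bx)=\sum_j\omega_jR_j$.

We differentiate the composition \eqref{eq:Omega} with its order held fixed. For $j<K$, by \eqref{eq:Phiprime} and \eqref{eq:cD}, the derivative of $\Psi^{\omega_j}_{x_j}$ at $c(X_j)$ is $D(X_j)/D(X_{j-1})$. The map is homogeneous of degree one in $(\omega_j,c)$, so by \eqref{eq:cD} its derivative in $\omega_j$ is $R_j/D(X_{j-1})$. The latter also holds for $j=K$, where $\Psi^{\omega_K}_{x_K}(0)=\omega_Kv(x_K)$. By the chain rule, the derivative of the composition in $\omega_j$ is $R_j$.

Adding $\eps$ to the first $j$ weights preserves the order. Since $\bu\in\cF(\bx)$ and $\omega\cdot\bu=\Omega(\omega,\bx)$, we obtain $U_j\le\Pi(X_j)$ for every $j$. With $\omega_{K+1}=0$, summation by parts gives
\[
\sum_{j=1}^K(\omega_j-\omega_{j+1})\bigl(\Pi(X_j)-U_j\bigr)=\Omega(\omega,\bx)-\omega\cdot\bu=0 .
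\]
So $U_j=\Pi(X_j)$ whenever $\omega_j>\omega_{j+1}$. Form the groups by cutting the list of sellers after every $j$ with $U_j=\Pi(X_j)$. Within a group the weights are equal and $u_j/x_j$ is nonincreasing.

\emph{Shares.} Consider a group $\{h+1,\dots,J\}$, which will trade on $[X_h,X_J]$. Say that at $q$ seller $i$ is \emph{owed} the amount $u_i-\int_0^q\vartheta_iDs$. Seller $h+1$ starts at $X_h$, and the others join in order. Those who have started sell in proportion to their remaining inventories. We choose the joining points so that all of them are owed the same amount per remaining share.

Proportional selling preserves this property. While the sellers $h+1,\dots,j$ are selling, the common amount is
\[
\frac{U_j-\Pi(q)}{X_j-q}.
\]
It equals $u_j/x_j$ when $j$ joins. If $j<J$, then $U_j<\Pi(X_j)$, so the amount tends to $-\infty$ as $q\uparrow X_j$. It therefore reaches $u_{j+1}/x_{j+1}\le u_j/x_j$ at some $q<X_j$, and we let $j+1$ join at the first such point. Since $U_J=\Pi(X_J)$, at $X_J$ all members have sold out and are owed nothing. Thus $u_i(0)=u_i$, and the amount owed to $i$ at $q$ is $D(q)u_i(q)$.

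By \eqref{eq:cD}, $c(q)=\sum_l\omega_lu_l(q)$. If $i$ is selling, then
\[
u_i(q)=\vartheta_i(q)\sum_{l\text{ selling}}u_l(q)\le\vartheta_i(q)\,\frac{c(q)}{\omega_i}=\frac{\vartheta_i(q)}{rf'(s(q))},
\]
which proves (b). Once the whole last group is selling, equality holds here, $c(q)/\omega_i=v(z-q)$, and $\vartheta_i=x_i(q)/(z-q)$. This proves (c).
\end{proof}

Define the discounted margin of seller $i$ along this path by
\[
b_i(q):=D(q)\bigl[u_i(q)-m(x_i(q),z-q)\bigr].
\]
The next lemma explains why $\cE(\bx)$ involves the security levels only at the initial state.

\begin{lemma}\label{lem:margin}
Consider the path of Lemma \ref{lem:path}. If seller $i$ is selling at $\bar q<z$ and $b_i(\bar q)>0$, then
\[
b_i(q)\ge\min\{b_i(0),b_i(\bar q)\},\qquad 0\le q\le\bar q .
\]
If \eqref{eq:SIR} holds, then the last group has at least two members.
\end{lemma}

\begin{proof}
Evaluate $m$ and $\pi:=m_x$ at $(x_i(q),z-q)$. By \eqref{eq:slopes} and Lemma \ref{lem:path}(a), we have $\pi\le s$. By \eqref{eq:pde}, except at finitely many points,
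\[
b_i'=D\bigl[rm\,(f(s)-f(\pi))-\vartheta_i(s-\pi)\bigr].
\]
So $b_i$ is nondecreasing while $i$ waits. While she sells, the convexity of $f$ and Lemma \ref{lem:path}(b) give
\[
b_i'\le D(s-\pi)\bigl[rf'(s)m-\vartheta_i\bigr]\le-rf'(s)(s-\pi)\,b_i .
\]
Since $b_i(\bar q)>0$, an integrating factor shows that $b_i$ is positive, and hence nonincreasing, from the point where she starts to sell up to $\bar q$. This proves the first claim.

If the last group had a single member $i$, then $b_i$ would vanish when she starts, by Lemma \ref{lem:path}(c) and \eqref{eq:pde}. She waits until then, so $b_i(0)\le0$. This contradicts \eqref{eq:SIR}.
\end{proof}

\subsection{From Fluid Paths to Equilibria}
\begin{proof}[Proof of Theorem \ref{thm:main}, second part]
Let $\bu\in\cE(\bx)$ satisfy \eqref{eq:SIR}. In Steps 1--3 we also assume that $t\bu\notin\cF(\bx)$ for all $t>1$. Take the path of Lemma \ref{lem:path}. Fix $\eta>0$ so small that, in each group, all members are selling during the group's last $\eta$ units. Below, $C$ denotes constants that do not depend on $\eta$ or $\Delta$.

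\emph{Step 1: groups that leave early.} Consider a group that finishes at $X<z$. Let $I=[X-\eta,X]$, and read $s(X)$ as a left limit. By Lemma \ref{lem:path}(a) and \eqref{eq:strict}, we can choose $\theta$ with $v(z-X)/(z-X)<\theta<s(X)$. For small $\eta$,
\begin{equation}\label{eq:theta}
\frac{v(z-q)}{z-q}<\theta<\frac{D(q')}{D(q)}\,s(q')\qquad\text{for all }q\le q'\text{ in }I .
\end{equation}
Change the shares on $I$ so that the members sell what they have left one at a time. We call the resulting intervals their \emph{exit blocks}. The spreads are kept, so no other group is affected.

By \eqref{eq:theta} and \eqref{eq:strict}, a member who has inventory at $q\in I$ has a positive margin there, both before and after the change. On $[0,X-\eta]$ the change shifts her margin by a constant of size at most $C\eta$. Take $\eta$ so small that $C\eta<\min_ib_i(0)$. Her new margin is then positive at $0$ and at $X-\eta$. By Lemma \ref{lem:margin}, it is positive in between. So it is bounded away from zero from $q=0$ up to the start of her exit block.

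\emph{Step 2: the schedule and the last group.} Put $\bar q=z-\eta$. On $[0,\bar q]$ the modified path has finitely many pieces, each with constant shares and a uniformly continuous spread. On each piece, round the quantities to whole lots and interleave the sellers in the given proportions. Give each lot the spread of the path at the corresponding point of that piece. This yields a partial schedule from $\bx^\Delta$ whose inventories follow those of the path uniformly up to $o(1)$. We round so that each seller outside the last group sells out, with her exit block becoming a run of consecutive trades.

At the end of this schedule only the last group is active. It has at least two members, by Lemma \ref{lem:margin}. Let all of them post front orders at spread $1$. If the lottery selects seller $i$, continue with the equilibrium that Lemma \ref{lem:reward} provides for $i$. The other members still get their security levels. So just before the lottery, each member $i$ has a remaining payoff between
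\[
m(x_i(\bar q),\eta)+\delta/K-o(1)\qquad\text{and}\qquad v(\eta)+o(1),
\]
where $\delta>0$ does not depend on $\Delta$. From any sequence of lot sizes tending to zero, pass to a subsequence along which these payoffs converge.

Replacing $u_i(\bar q)$ by this limit shifts $b_i$ on $[0,\bar q]$ by a constant of size at most $v(\eta)$. We may assume that $v(\eta)<\min_ib_i(0)$. The margin at $\bar q$ is positive after the change. It was also positive before, by Lemma \ref{lem:path}(c) and \eqref{eq:strict}. By Lemma \ref{lem:margin}, the new margin is bounded away from zero on $[0,\bar q]$.

The scheduled spreads are bounded, and $\beta(s)=\exp(-r\Delta f(s)+O(\Delta^2))$ for bounded $s$. By convergence of Riemann sums, the remaining payoffs along the schedule converge uniformly to those of the modified path. In particular, the limit of each seller's initial payoff differs from $u_i$ by at most $C\eta+v(\eta)$.

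\emph{Step 3: incentives.} At each scheduled trade, let the scheduled seller post a front order at the scheduled spread, and let the other active sellers post back orders at the same spread. A lone deviation at these stages or at the lottery is followed by the deviator's punishment. A deviation by several sellers is followed by any equilibrium. All these continuations are equilibria, as is the play after the lottery. It therefore suffices to check single deviations along the schedule and at the lottery. At least two sellers are active at each of these stages.

An active seller who is not in her exit block has a margin that is bounded away from zero. By \eqref{eq:dev}, she cannot gain when $\Delta$ is small.

Consider a seller in her exit block, who holds $k\ge1$ of the $N$ remaining lots. Let $s$ be the scheduled spread, and let $A$ be her remaining payoff after this trade. By obeying she gets $\beta(s)(\Delta s+A)$. The inequalities in \eqref{eq:theta} are strict on a compact set. So for small $\Delta$, uniformly over the block,
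\[
s\ge\theta,\qquad A\ge\theta(k-1)\Delta,\qquad M_{N-1}(h)\le\frac{hV_{N-1}}{N-1}\le\theta h\Delta\quad(0\le h\le k).
\]
If she deviates and is not served, she gets $\beta(s)M_{N-1}(k)\le\beta(s)(\Delta s+A)$. If she deviates and is served, her spread is some $s'\le s$, and she gets at most $\beta(s')(\Delta s'+A)$. In an exit block $s\le C$ and $\Delta s+A\le C\eta+o(1)$. If $\eta$ was chosen small enough, \eqref{eq:chi} gives $\chi(s',A)>0$ for $0<s'\le s$. Hence $\beta(s')(\Delta s'+A)\le\beta(s)(\Delta s+A)$.

The profile is thus an equilibrium for all small $\Delta$ in the subsequence. The original sequence was arbitrary, and $\eta$ can be taken as small as we like. So $\operatorname{dist}(\bu,E^\Delta(\bx^\Delta))\to0$.

\emph{Step 4: the remaining points.} Let $t$ be the largest number with $t\bu\in\cF(\bx)$, and suppose that $t>1$. The vector $t\bu$ also satisfies \eqref{eq:SIR}. By Steps 1--3, there are equilibria from $\bx^\Delta-\Delta\be_1$ whose payoffs converge to $t\bu$. For small $\Delta$ there is a spread $s^\Delta$ with $\beta(s^\Delta)=1/t$. Precede these equilibria by one trade of seller $1$ at $s^\Delta$, enforced as in Step 3. The expected discounted revenue from that trade is at most $V^\Delta(\Delta)\to0$, so the payoffs converge to $\bu$. By \eqref{eq:SIR} and \eqref{eq:dev}, no seller gains by deviating at the first stage when $\Delta$ is small.
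\end{proof}

\section{Discussion and Further Extensions}\label{sec:discussion}

\subsection{Total Revenue and the Case of Two Sellers}
\begin{cor}
Under the assumptions of Theorem \ref{thm:main}, the limits of total equilibrium revenue fill the interval $[\,\sum_im(x_i,z),\,v(z)\,]$. If $K=2$, then
\[
\cE(\bx)=\{\bu:\ u_1\ge m(x_1,z),\ u_2\ge m(x_2,z),\ u_1+u_2\le v(z)\}.
\]
\end{cor}

\begin{proof}
The convex set $\cE(\bx)$ contains $\bx v(z)/z$, and hence also $(m(x_i,z))_i$. This proves the first claim.

For $K=2$, use the spreads $s_N,\dots,s_1$ and let seller $i$ sell last. By Proposition \ref{prop:feasible}, the limiting payoff vector lies in $\cF(\bx)$. Its coordinates sum to $v(z)$, and seller $i$ gets
\[
v(x_i)\exp\Bigl(-r\int_{x_i}^zf(\sigma(t))\,dt\Bigr)\le v(x_i)\exp\Bigl(-r\int_{x_i}^zf(m_x(x_i,t))\,dt\Bigr)=m(x_i,z),
\]
by \eqref{eq:slopes} and \eqref{eq:pde}. The segment joining the vectors obtained for $i=1$ and $i=2$ therefore contains the upper edge of the triangle. The claim follows because $\cF(\bx)$ is convex and closed under decreasing coordinates.
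\end{proof}

\subsection{Power-Law and Exponential-Decay Order Books}
For $\La(s)=\lambda s^{-\alpha}$ with $\alpha>1$, Theorem \ref{thm:main} shows that along every sequence of Nash equilibria, seller $i$ earns
\[
x_i\Bigl(\frac{\lambda}{\alpha rz}\Bigr)^{1/\alpha}+o(1).
\]
This is her proportional share of the single-seller value found in \cite{BL}. So for power laws the single-seller fluid model gives the right payoffs under competition, once the inventories are pooled.

For $\La(s)=\lambda e^{-\kappa s}$ we have $\alpha(s)=\kappa s$. With $E_1(y)=\int_y^\infty e^{-t}t^{-1}dt$, the ingredients of \eqref{eq:m} and \eqref{eq:Omega} are determined by
\[
Q(s)=\frac\lambda r E_1(\kappa s),\qquad z=\frac{\lambda}{re}E_1\bigl(\kappa\sigma(z)-1\bigr),\qquad v(z)=\frac{\lambda}{r\kappa}e^{-\kappa\sigma(z)} .
\]
Here the limit set can be very large. Since $f\ge1/\lambda$, equation \eqref{eq:pde} gives $m(x,z)\le v(x)e^{-r(z-x)/\lambda}$. Suppose that $K$ sellers hold $x$ shares each. The ratio of the smallest to the largest limiting total revenue is then at most
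\[
K e^{-r(K-1)x/\lambda}.
\]
For large positions, or for many sellers, the limiting revenue ranges from a negligible fraction of the single-seller value to all of it.

\subsection{Open Cases}
Theorem \ref{thm:main} is a limit for fixed $K$, and we give no rate of convergence. It does not cover books whose elasticity is nondecreasing but neither constant nor strictly increasing, although Theorem \ref{thm:penal} does. We have not treated a finite deadline. Finally, our equilibria depend on the history of public orders and use the resting orders described in Remark \ref{rem:back}. We do not determine which part of $\cE(\bx)$ survives if orders are anonymous, or if weakly dominated orders are excluded.

\end{document}
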